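# THE CRITICAL DILATION IN THE ENVELOPE CONDITION FOR kNN MEDIAN REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H_{nk}(Z_n)$ be the conditional mean absolute error of the kNN estimate of the conditional median of $Y$ given $X$. For $X\in R^d$, Chen and Zhao obtained $P(H_{nk_n}(Z_n)\ge\varepsilon)=O(e^{-Ck_n})$ when $k_n/n\to0$ and $k_n/\log n\to\infty$. Besides regularity conditions, they assumed that an envelope of conditional percentiles over the ball of radius $2\|X\|$ is integrable. We determine how far the factor 2 can be lowered when the dimension is unrestricted. Assume unique conditional medians, weakly continuous conditional laws, no mass on spheres, and a moment of $Y$ of some positive order. Every infinite-dimensional separable Banach space then has a critical factor $\kappa\in[\sqrt2,2]$. Above $\kappa$ the bound holds. Below $\kappa$ there is a noiseless model whose error tends to infinity almost surely for all $k_n=o(n)$. In $L_p$ we have $\kappa=2^{1/p}$ for $1\le p\le2$ and $\kappa=(2^p-2)^{1/p}$ for $2\le p<\infty$, and the critical factor itself fails. The moment condition, which Chen and Zhao did not need, cannot be weakened in any infinite-dimensional space.

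## § 1. Introduction and Main Results

Let $B$ be a real separable Banach space and $Z_n=\{(X_i,Y_i),\ i\le n\}$ an iid. sample of a pair $(X,Y)\in B\times R$. Write $Q$ for the law of $X$, $F(\cdot|x)$ for the conditional law of $Y$, $\xi(x)$ for its median, and $S(x,r)$ for the closed ball. The kNN median estimate $\xi_{nk}(x)$ is the sample median of the responses at the $k$ points $X_i$ nearest to $x$. Ties are broken by index, and for even $k$ any measurable choice between the two middle values is allowed. Its error is

$$H_{nk}(Z_n)=\int|\xi_{nk}(x)-\xi(x)|\,dQ(x).$$

Let $m(x,p)$ be the maximum of $|q|$ over the $p$-percentiles $q$ of $F(\cdot|x)$. For $0<\delta<\frac12$ define the envelope

$$g(r)=\sup\{m(x,\tfrac12\pm\delta):\|x\|\le r\}.\tag{1}$$

We consider the following conditions, where $\lambda\ge1$.

1°. Each $F(\cdot|x)$ has exactly one median.

2°. The map $x\mapsto F(\cdot|x)$ is weakly continuous.

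3°($\lambda$). For some $\delta$, the function $g$ is finite and $Eg(\lambda\|X\|)<\infty$.

4°. $Q\{z:\|z-x\|=r\}=0$ for all $x\in B$ and $r\ge0$.

5°. $E|Y|^\gamma<\infty$ for some $\gamma>0$.

Chen and Zhao [1] treated $B=R^d$, assuming 1°, 2°, 3°(2) and a mildly regular density of $X$, but not 5°. They proved that if

$$k_n/n\to0,\qquad \log n/k_n\to0,\tag{2}$$

then to each $\varepsilon>0$ there corresponds $C>0$ with

$$P(H_{nk_n}(Z_n)\ge\varepsilon)=O(e^{-Ck_n}).\tag{3}$$

Their condition 3°(2) takes the place of the boundedness of $Y$ in Beck's theorem [2] on the kNN mean. They also showed that the order $k_n$ of the exponent is best possible, and that $E|\xi(X)|<\infty$ cannot replace 3°(2).

The factor 2 comes from the triangle inequality: a point that is closer to $x$ than the origin is has norm at most $2\|x\|$. This reason has nothing to do with dimension. We therefore ask whether (3) has a dimension-free form, and which factor it really needs.

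In fixed dimension, Stone's cone argument [3] limits how often one observation can serve as a neighbor. It gives $L_1$ consistency of the kNN mean for all integrable $Y$ ([3], [4]), with constants exponential in $d$. In Hilbert space, Cérou and Guyader [5] showed that kNN classification can be inconsistent, though not when the regression function is continuous. Collins, Kumari and Pestov [6] related such questions to Nagata dimension. The closest work on unbounded responses is that of Györfi, Pestov, Walk and Weiss [7]. They give conditions on $Q$ for mean square consistency of the kNN mean. They also build a particular metric space on which a noiseless response with all moments has diverging error. We know of no earlier result on the factor $\lambda$. It turns out to have an exact threshold in every infinite-dimensional $B$.

Call $(y;x_1,\dots,x_N)$ a *$\lambda$-star of size $N$* if

$$\lambda\|x_i\|<\|y\|,\qquad\|x_i-y\|<\|x_i\|,\qquad\|x_i-y\|<\|x_i-x_j\|\quad(j\ne i).\tag{4}$$

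Thus $y$ is the nearest neighbor of every $x_i$ in $\{0,y,x_1,\dots,x_N\}$, although it lies more than $\lambda$ times as far out. For infinite-dimensional $B$ put

$$\kappa(B)=\sup\{\lambda\ge1:\ B\text{ contains $\lambda$-stars of every size}\}.$$

Say that $\lambda$ is *admissible* for $B$ if 1°, 2°, 3°($\lambda$), 4°, 5° and (2) always imply (3).

**Theorem 1.** *Let $B$ be infinite-dimensional.*

(i) *Every $\lambda>\kappa(B)$ is admissible.*

(ii) *Let $\lambda\ge1$, and suppose that $B$ contains $\lambda$-stars of every size, as it does when $\lambda<\kappa(B)$. Let $\Phi:[0,\infty)\to[1,\infty)$ be any nondecreasing function. Then there are $X$ and a continuous nondecreasing $g\ge0$ such that $Y=g(\|X\|)$ satisfies* 1°–5°, *$E\Phi(g(\lambda\|X\|))<\infty$, and with probability one*

$$H_{nk_n}(Z_n)\to\infty\quad\text{simultaneously for all sequences }1\le k_n=o(n).\tag{5}$$

In (ii) the envelope (1) is the function $g$ itself. So below the threshold, neither light tails of $Y$ nor a data-dependent choice of $k_n=o(n)$ saves the estimate.

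**Theorem 2.** *If $B$ is infinite-dimensional, then $\sqrt2\le\kappa(B)\le2$, and $\sqrt2$ is not admissible. Moreover $\kappa(C[0,1])=2$, and*

$$\kappa(\ell_p)=\kappa(L_p[0,1])=\kappa_p:=\begin{cases}2^{1/p},&1\le p\le2,\\ (2^p-2)^{1/p},&2\le p<\infty.\end{cases}\tag{6}$$

*In these spaces the conclusion of Theorem* 1(ii) *also holds at $\lambda=\kappa(B)$, so $\lambda$ is admissible if and only if $\lambda>\kappa(B)$.*

In Hilbert space, then, 2 can be replaced by any number greater than $\sqrt2$, but not by $\sqrt2$. Every factor greater than 2 works in all spaces, while 2 itself fails in $L_1$ and in $C[0,1]$.

The added condition 5° is also sharp.

**Theorem 3.** *Let $B$ be infinite-dimensional, and let $\Phi:[0,\infty)\to[1,\infty)$ be nondecreasing with $\liminf_{t\to\infty}\log\Phi(t)/\log t=0$. There is a pair $(X,Y)$ satisfying* 1°, 2°, 4°, *with $X$ bounded, $g\equiv0$ for $\delta=\frac14$, and $E\Phi(|Y|)<\infty$, which has the following property. For some $\{k_n\}$ satisfying* (2), *$H_{nk_n}(Z_n)\to\infty$ in probability along a subsequence.*

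For every other nondecreasing $\Phi\ge1$, the condition $E\Phi(|Y|)<\infty$ already implies 5°.

These theorems are proved in §§ 2–4. In § 5 we show how the number $\sqrt2$ appears in $R^d$.

## § 2. Proof of Theorem 1

**(I) Preliminaries.**

1. We use the usual Chernoff–Hoeffding bounds [8]. A binomial variable with mean $b$ is at most $b/2$ with probability at most $e^{-b/8}$. One with mean at most $b$ is at least $2b$ with probability at most $e^{-b/3}$. A sum of $k$ independent indicators exceeds its mean by $bk$ or more with probability at most $e^{-2b^2k}$.

2. *There is a random vector $U$ with $\|U\|\le1$ whose law satisfies* 4°.

Take $U=\sum_{j\ge1}2^{-j}V_je_j$, where $\{e_j\}$ is dense in the unit sphere and the $V_j$ are independent and uniform on $[-1,1]$. Clearly $U$ has no atoms. A sphere with center $x$ and radius $r>0$ is the union of the sets

$$\Sigma_j=\{z:\|z-x\|=r,\ \|z+re_j-x\|<r\}.$$

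A line that meets the open ball meets the sphere in just two points. Hence $\Sigma_j$ meets each line parallel to $e_j$ in at most two points. Conditioning on $\{V_l:l\ne j\}$ gives $P(U\in\Sigma_j)=0$.

3. Define a *weak $\lambda$-star* by replacing the middle inequality of (4) with $\lambda\|x_i-y\|<\|y\|$. Every $\lambda$-star is a weak one. After scaling, a weak $\lambda$-star satisfies

$$\|y\|=\lambda,\quad\|x_i\|<1,\quad\|x_i-y\|<1,\quad\|x_i-y\|<\|x_i-x_j\|\ \ (j\ne i),\tag{7}$$

which forces $\lambda<2$. Let $N(\lambda)$ be the supremum of the sizes of weak $\lambda$-stars, or 0 if there are none.

*If $N(\mu)=\infty$ and $1\le\lambda<\mu$, then there are $\lambda$-stars of every size. In particular $N(\mu)<\infty$ for $\mu>\kappa(B)$.*

Choose $\eta>0$ with $\lambda(1+2\eta)<\mu$, and take a weak $\mu$-star scaled as in (7). For each $i$ there is $s_i\in(0,2]$ with $\|x_i+s_iy\|=1$. Some interval $[s-\eta,s]$ contains a proportion at least $\eta/(2+\eta)$ of the $s_i$. For these $i$, convexity and the triangle inequality give $1\le\|x_i+sy\|\le1+2\eta$. The corresponding points $x_i+sy$, together with $(1+s)y$, form a $\lambda$-star.

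**(II) How far out the neighbors lie.** In this part $B$ may have any dimension. Assume 4° and that $g$ is finite. Fix $\mu\ge1$ with $N=N(\mu)<\infty$, and $r_0$ with $Q(S(0,r_0))\ge\frac12$. Let $k\le n/4$ and $u=2k/n$. Put

$$\rho(x)=\min\{r:Q(S(x,r))\ge u\},\qquad S_x=S(x,\rho(x)).$$

Then $Q(S_x)=u$, the function $\rho$ is 1-Lipschitz, and $\rho(x)\le\|x\|+r_0$. We claim that for every $y$,

$$Q(A_y)\le2Nu,\qquad\text{where }A_y=\{x:\ y\in S_x,\ \mu(\|x\|+r_0)<\|y\|\}.\tag{8}$$

This is a variant of the fixed-mass form of Stone's lemma (see [4], [7]), restricted to points $x$ much nearer to the origin than $y$.

Suppose $q=Q(A_y)>0$. Draw $x_1,\dots,x_l$ independently from $Q(\cdot|A_y)$, and join $i$ to $j$ when

$$\|x_i-x_j\|\le\max(\|x_i-y\|,\|x_j-y\|).$$

This requires $x_j\in S_{x_i}$ or $x_i\in S_{x_j}$, so it has probability at most $2u/q$. Some outcome therefore gives a graph of average degree at most $2ul/q$. By Turán's theorem, that graph has an independent set of size at least $l/(1+2ul/q)$. Such a set forms a weak $\mu$-star with $y$, because $\mu\|x_i-y\|\le\mu\rho(x_i)<\|y\|$. Letting $l\to\infty$ gives $N\ge q/(2u)$, which is (8).

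Now define

$$R(x)=\min\{t\ge0:\ Q(S_x\cap\{y:\|y\|>t\})\le\delta u/8\}.$$

If $\mu(\|x\|+r_0)\le t<\|y\|$ and $y\in S_x$, then $x\in A_y$. Markov's inequality, Fubini's theorem and (8) give

$$P(R(X)>t)\le P(\mu(\|X\|+r_0)>t)+\frac8{\delta u}\int_{\|y\|>t}Q(A_y)\,dQ(y)\le L\,P(\mu(\|X\|+r_0)>t),$$

where $L=1+16N/\delta$ does not depend on $n$ or $k$. Consequently, for every nondecreasing $\varphi\ge0$,

$$E\varphi(R(X))\le L\,E\varphi(\mu(\|X\|+r_0)).\tag{9}$$

Next we show that for each fixed $x$,

$$P(|\xi_{nk}(x)|>g(R(x)))\le4e^{-\delta^2k/6}.\tag{10}$$

By (I)1, $S_x$ contains at least $k$ sample points, except with probability $e^{-k/4}$. Fewer than $\delta k/2$ sample points in $S_x$ have norm above $R(x)$, except with probability $e^{-\delta k/12}$.

Given $X_1,\dots,X_n$, the events $\{Y_i>g(\|X_i\|)\}$ are independent and have probability at most $\frac12-\delta$. So fewer than $(1-\delta)k/2$ of them occur among the $k$ neighbors, except with probability $e^{-\delta^2k/2}$. The same holds for the events $\{Y_i<-g(\|X_i\|)\}$.

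Outside these four exceptional events, fewer than $k/2$ neighbors have $Y_i>g(R(x))$, and fewer than $k/2$ have $Y_i<-g(R(x))$. This proves (10).

**(III) Proof of (i).** Choose $\mu$ with $\kappa(B)<\mu<\lambda$, so that (II) applies. By 3°($\lambda$), the variable $W=g(\mu(\|X\|+r_0))$ is integrable. Also $|\xi(X)|\le W$. Given $\varepsilon>0$, choose first $M$, and then a compact subset $\Gamma$ of the support of $Q$, such that

$$(L+1)E(W-M)^+\le\varepsilon/4,\qquad2MQ(\Gamma^c)\le\varepsilon/4.\tag{11}$$

There exist $r,b>0$ such that, for $x\in\Gamma$ and $\|x'-x\|\le r$,

$$P(Y>\xi(x)+\tfrac\varepsilon4\,|\,x')\le\tfrac12-b,\qquad P(Y<\xi(x)-\tfrac\varepsilon4\,|\,x')\le\tfrac12-b.\tag{12}$$

Indeed, suppose the first inequality fails for all $r,b$. By compactness there are $x_j,x_j'\to x\in\Gamma$ with $\liminf P(Y>\xi(x_j)+\varepsilon/4\,|\,x_j')\ge\frac12$. Conditions 1° and 2° make $\xi$ continuous, so 2° gives $P(Y\ge\xi(x)+\varepsilon/8\,|\,x)\ge\frac12$. This contradicts 1°. The second inequality is symmetric.

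Compactness also gives $\inf_{x\in\Gamma}Q(S(x,r))>0$. Hence, with $k=k_n$ and $n$ large, $\rho\le r$ on $\Gamma$. By (12) and (I)1,

$$P(|\xi_{nk}(x)-\xi(x)|>\varepsilon/4)\le e^{-k/4}+2e^{-2b^2k},\qquad x\in\Gamma.\tag{13}$$

Consider the random set

$$D=\{x:|\xi_{nk}(x)|>g(R(x))\}\cup\{x\in\Gamma:|\xi_{nk}(x)-\xi(x)|>\varepsilon/4\}.$$

By (10) and (13), $EQ(D)\le7e^{-ck}$ for some $c>0$ independent of $n$. By Markov's inequality, the event

$$Q(D)\le e^{-ck/2},\qquad\max_{i\le n}|Y_i|\le e^{ck/4}\tag{14}$$

fails with probability at most $7e^{-ck/2}+ne^{-\gamma ck/4}E|Y|^\gamma$. This is $O(e^{-Ck})$ by (2) and 5°. On the event (14), apply (9) with $\varphi=(g-M)^+$ to obtain

$$\begin{aligned}H_{nk}(Z_n)&\le\frac\varepsilon4+Q(D)\max_i|Y_i|+\int_{\Gamma^c}g(R)\,dQ+\int_{\Gamma^c\cup D}|\xi|\,dQ\\&\le\frac\varepsilon4+e^{-ck/4}+2MQ(\Gamma^c)+(L+1)E(W-M)^++Me^{-ck/2}.\end{aligned}$$

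By (11), this is less than $\varepsilon$ for large $n$. This proves (i).

**(IV) Proof of (ii).** We may assume $\Phi(t)\ge1+t$. Starting with $t_0=0$, choose alternately $h_0>h_1>\cdots>0$ and $t_1<t_2<\cdots$ so that

$$h_j\Phi(t_j)\le2^{-j-3}\quad(j\ge0),\qquad t_j=2t_{j-1}+4j/h_{j-1}\quad(j\ge1).\tag{15}$$

Then choose even integers $N_j\ge4/h_{j+1}^2$.

We need points $y_0,y_1,\dots$ and sets $T_1,T_2,\dots$ with $|T_j|=N_j$. All these points are to be distinct, and we call them *sites*. We require that

$$\|x-z\|>\|x-y_j\|+4\quad\text{for }x\in T_j\text{ and every site }z\ne x,y_j,\tag{16}$$

$$a_j:=\lambda\big(1+\max\{\|z\|:z\in T_j\cup\{y_{j-1}\}\}\big)<b_j:=\|y_j\|-1\quad(j\ge1).\tag{17}$$

Put $y_0=0$, and suppose that the sites of the stages before $j$ lie in $S(0,r)$. Let $(y_j;T_j)$ be a $\lambda$-star of size $N_j$. Dilate it until (17) holds, the last two inequalities of (4) hold with margin greater than $r+4$, and all its points have norm greater than $3r+4$. The margin gives (16) for the new stage against all sites chosen so far. The lower bound on the norms preserves (16) for the earlier stages. From here on only (16) and (17) are used.

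Let $X^*$ be a random site. For $j\ge1$ it gives mass $h_j$ to $y_j$ and mass $h_{j-1}/N_j$ to each point of $T_j$. These masses total at most $\frac12$, and the rest is put at $y_0$. Let $X=X^*+U$, with $U$ as in (I)2 and independent of $X^*$. Then 4° holds. Write $X_i=X_i^*+U_i$, and say that observation $i$ is *attached* to the site $X_i^*$.

Note that $a_{j+1}\ge b_j+2$. Define $g=0$ on $[0,a_1]$ and $g=t_j$ on $[b_j,a_{j+1}]$, with linear interpolation in between. Put $Y=g(\|X\|)$. Conditions 1° and 2° are clear, and

$$E\Phi(g(\lambda\|X\|))\le\Phi(0)+\sum_{j\ge1}\big(h_{j-1}\Phi(t_{j-1})+h_j\Phi(t_j)\big)<\infty.$$

This gives 3°($\lambda$) and 5°. By (15),

$$\tfrac12g(b_j)-g(a_j)\ge2j/h_{j-1}.\tag{18}$$

Let $\Omega_n$ be the event that, for every $j\ge1$ with $h_j\ge n^{-1/2}$, at least $nh_j/2$ observations are attached to $y_j$. By (I)1, $P(\Omega_n^c)\le\sqrt n\,e^{-\sqrt n/8}$. So almost surely $\Omega_n$ occurs for all large $n$. We show that on $\Omega_n$,

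$$H_{nk}(Z_n)\ge j\quad\text{whenever }j\ge1\text{ and }h_{j+1}^2<k/n\le h_j^2.\tag{19}$$

For such $k$ we have $h_j\ge n^{-1/2}$ and $nh_j/2\ge k/(2h_j)\ge k$. Thus at least $k$ observations are attached to $y_j$. Call $x\in T_j$ *light* if fewer than $k/2$ observations are attached to it. At most $2n/k<N_j/2$ points of $T_j$ are not light.

Let $x$ be light and $\|x'-x\|\le1$. Observations attached to $y_j$ lie within $\|x-y_j\|+2$ of $x'$. By (16), those attached to sites other than $x$ and $y_j$ lie farther away. Hence more than $k/2$ of the neighbors of $x'$ are attached to $y_j$, and $\xi_{nk}(x')\ge g(b_j)$. On the other hand $\xi(x')\le g(a_j)$.

The light sites carry mass at least $h_{j-1}/2$, so (18) gives (19). Since $j\to\infty$ as $k/n\to0$, (5) follows. Theorem 1 is proved.

## § 3. Proof of Theorem 2

**(I) Upper bounds.** We saw after (7) that $\kappa(B)\le2$. We now show that in $\ell_p$ and $L_p$,

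$$N(\lambda)\le\frac2{\lambda^p-\kappa_p^p}\qquad(\lambda>\kappa_p).\tag{20}$$

Take a configuration (7) of size $N$, and write $\rho_i=\|x_i-y\|\in(0,1)$.

1. Let $p=2$. We reduce to Rankin's bounds for spherical codes [9]. Put $e=y/\lambda$ and $u_i=(y-x_i)/\rho_i$. From $\|x_i-x_j\|>\max(\rho_i,\rho_j)$ we get

$$\langle u_i,u_j\rangle<\tfrac12\qquad(i\ne j).\tag{21}$$

If $\lambda\ge\sqrt2$, then $\|x_i\|<1$ gives

$$\langle e,u_i\rangle>\frac{\lambda^2-1+\rho_i^2}{2\lambda\rho_i}=\frac\lambda2+\frac{(1-\rho_i)(\lambda^2-1-\rho_i)}{2\lambda\rho_i}\ge\frac\lambda2.\tag{22}$$

Hence $N^2\lambda^2/4\le\|\sum u_i\|^2\le N(N+1)/2$, which is (20).

2. Let $1\le p<2$. By Schoenberg's theorem [10], $L_p$ with the metric $\|x-x'\|^{p/2}$ embeds isometrically in Hilbert space. We may send 0 to 0. A weak $\lambda$-star then becomes a weak $\lambda^{p/2}$-star, and (20) follows from the case $p=2$.

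3. Let $p>2$, and put $z_i=x_i-y/2$. Clarkson's inequality $|s+t|^p+|s-t|^p\ge2(|s|^p+|t|^p)$ gives

$$\lambda^p+2^p\|z_i\|^p\le2^{p-1}(\|x_i\|^p+\rho_i^p).\tag{23}$$

We also need the inequality

$$\frac1{N^2}\sum_{i,j}\|z_i-z_j\|^p\le\frac{2^{p-1}}N\sum_i\|z_i\|^p,\tag{24}$$

of the kind used by Wells and Williams [11] (see also [12]). To prove it, equip the index sets with uniform probabilities. The scalar operator $(s_i)\mapsto(s_i-s_j)$ has norm at most $\sqrt2$ on $L_2$ and at most 2 on $L_\infty$. By the Riesz–Thorin theorem its norm on $L_p$ is at most $2^{1-1/p}$. Apply this pointwise and integrate.

Let $A=N^{-1}\sum\rho_i^p\le1$. The left side of (24) is at least $(1-1/N)A$. Averaging (23) over $i$ therefore gives

$$\lambda^p\le2^{p-1}+(2^{p-1}-2+2/N)A\le2^p-2+2/N.$$

This is (20).

**(II) Stars at the critical value, $1<p<\infty$.** Let $N$ be even. Give the family of $N/2$-element subsets $I$ of $\{1,\dots,N\}$ the uniform probability, and let $\chi_i(I)$ be the indicator of $i\in I$. Then

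$$P(\chi_i=1)=\tfrac12,\qquad P(\chi_i\ne\chi_j)=\frac N{2(N-1)}>\tfrac12\quad(i\ne j).\tag{25}$$

Every $L_p$ space over a finite set embeds isometrically in $\ell_p$ and in $L_p[0,1]$, so we may work in such spaces.

For $1<p\le2$ take $y\equiv1$ and $x_i=(1-s)\chi_i+2s(1-\chi_i)$. As $s\downarrow0$,

$$\|x_i\|^p=\tfrac12(1-ps)+o(s),\quad\|x_i-y\|^p=\tfrac12(1-2ps)+o(s),\quad\|x_i-x_j\|^p\to\frac N{2(N-1)}.$$

For small $s>0$ this is a $2^{1/p}$-star.

For $p\ge2$ we use the following observation. Let $v_1,\dots,v_N$ be unit vectors, and let $e$ be a unit vector whose support is disjoint from theirs. Suppose that $\beta>0$ satisfies

$$1+\beta^p<\min_{i\ne j}\|v_i-v_j\|^p,\qquad\lambda^p<\frac{2^p\beta^p}{1+\beta^p}.\tag{26}$$

Then, for $\alpha$ slightly greater than $\beta$, the points

$$y=(\alpha+\beta)e,\qquad x_i=\alpha e+v_i\tag{27}$$

form a $\lambda$-star. Indeed $\|x_i\|^p=1+\alpha^p$ and $\|x_i-y\|^p=1+\beta^p$.

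Take $v_i=2\chi_i-1$, with $e$ on one extra coordinate. By (25), $\|v_i-v_j\|^p>2^{p-1}$. So (26) holds with $\lambda^p=2^p-2$ and $\beta^p$ slightly greater than $2^{p-1}-1$.

Thus there are $\kappa_p$-stars of every size. Together with (20) and Theorem 1, this proves the assertions for $1<p<\infty$.

**(III) Spaces containing $\ell_1$ isometrically.** These include $\ell_1$, $L_1[0,1]$ and, by the Banach–Mazur theorem, $C[0,1]$. By (25), the points $y\equiv1$ and $x_i=\chi_i$ form a weak $\lambda$-star for every $\lambda<2$. Hence $\kappa(B)=2$ by § 2(I)3.

There are no 2-stars, but (16) and (17) can still be met with $\lambda=2$ by moving $y_0$ off the origin. Put the different stages on disjoint sets of coordinates of $\ell_1$, and take $\|y_0\|=11$. At stage $j$, with $N=N_j$, let

$$y_j\equiv\tau,\qquad T_j=\{(\tau-6)\chi_i:\ i\le N\},$$

where $\tau=\tau_j\ge28$. All sites then have norm at least 11. For distinct $x,x'\in T_j$,

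$$\|x\|=\frac\tau2-3,\qquad\|x-y_j\|=\frac\tau2+3,\qquad\|x-x'\|=\frac{(\tau-6)N}{2(N-1)}.$$

A site $z$ of another stage has $\|x-z\|=\|x\|+\|z\|\ge\tau/2+8$. Also $2(\|x\|+1)=\tau-4<\|y_j\|-1$. Hence (16) and (17) hold when the $\tau_j$ are chosen successively large enough. The rest of § 2(IV) applies unchanged.

**(IV) General spaces.** Dvoretzky's theorem [13] states that, for all $l$ and $\eta>0$, an infinite-dimensional Banach space contains a $(1+\eta)$-isomorphic copy of Euclidean $R^l$. A star is defined by finitely many strict inequalities. So the Euclidean $\sqrt2$-stars of (II) can be transferred to $B$. Hence $\kappa(B)\ge\sqrt2$, and Theorem 1(ii) applies at $\lambda=\sqrt2$. Theorem 2 is proved.

## § 4. Proof of Theorem 3

**(I) The model.** Choose $t_j\uparrow\infty$ with $\log\Phi(t_j)/\log t_j\to0$, growing so fast that

$$l_j=\lfloor(\log t_j)/32\rfloor\ge j^2+2.$$

Put $n_j=\lceil2^{j+6}l_j\Phi(t_j)\rceil$. Then $n_j$ increases strictly, $l_j/n_j\to0$, and $\log n_j/l_j\to0$. Set $k_{n_j}=l_j$, and $k_n=\lceil\sqrt n\rceil$ for all other $n$. This sequence satisfies (2).

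Fix $j$, and write $k=l_j$, $n=n_j$. In a Euclidean space take an orthonormal system consisting of $e_1,\dots,e_{32k}$ and one vector $f_I$ for each $k$-element set $I\subset\{1,\dots,32k\}$. Put

$$x_I=k^{-1/2}\sum_{i\in I}e_i+2f_I.$$

Then $\|x_I-e_i\|^2$ equals $6-2k^{-1/2}$ for $i\in I$ and 6 for $i\notin I$. Also $\|x_I-x_J\|^2\ge8$ for $J\ne I$. So the points $e_i$, $i\in I$, are strictly closer to $x_I$ than all the other points of this configuration.

By Riesz's lemma there are unit vectors $z_1,z_2,\dots$ in $B$ at mutual distances at least $\frac12$. By Dvoretzky's theorem, place a copy of the $j$th configuration in $S(z_j,\frac1{20})$, preserving the strict inequalities just noted. We keep the names $e_i,x_I$ for these sites. Choose $\eta_j<\frac1{40}$ so small that these inequalities have margin greater than $4\eta_j$, and the balls of radius $2\eta_j$ about the sites are disjoint.

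Give stage $j$ total mass $2^{-j}$. Each $e_i$ receives mass $1/n$, which uses at most $2^{-j-1}/\Phi(t_j)$ in all. The points $x_I$ share the rest equally. Since $32^k\le\binom{32k}k\le2^{32k}$, the mass $q_j$ of each $x_I$ satisfies

$$2^{-j-1}2^{-32k}\le q_j\le32^{-k}.\tag{28}$$

To obtain $X$, draw a site according to these masses and add $\eta_jU$, where $j$ is its stage. Then $X$ is bounded and 4° holds.

Let $\pi_j:B\to[0,\frac18]$ be continuous, equal to $\frac18$ within $\eta_j$ of the points $e_i$ of stage $j$, and zero at distance more than $2\eta_j$ from all of them. The supports of the $\pi_j$ are uniformly separated. Given $X=x$, let $Y=t_j$ with probability $\pi_j(x)$, and $Y=0$ otherwise.

Then 2° holds, and $P(Y=0|x)\ge\frac78$ for every $x$. Hence 1° holds, $\xi\equiv0$, and $g\equiv0$ for $\delta=\frac14$. Finally,

$$E\Phi(Y)\le\Phi(0)+\sum_j2^{-j-1}<\infty.$$

**(II) The error.** Take $n=n_j$ and $k=l_j$. Call a site $e_i$ of stage $j$ *marked* if exactly one observation is attached to it and that observation has $Y=t_j$. The number $V$ of marked sites satisfies

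$$EV=4k\Big(1-\frac1n\Big)^{n-1},\qquad EV(V-1)=\frac{32k(32k-1)}{64}\Big(1-\frac1n\Big)\Big(1-\frac2n\Big)^{n-2}.$$

By Chebyshev's inequality, $V/k\to4/e>1$ in probability as $j\to\infty$. By (28), the probability that some $x_I$ of stage $j$ has two observations attached is at most $n^232^{-k}\to0$.

So with probability tending to one there is a set $I$ of $k$ marked sites such that $x_I$ has at most one observation attached. Let $x\in S(x_I,\eta_j)$. Observations of stage $j$ are within $\frac15$ of $x$, and those of other stages are at distance at least $\frac3{10}$. By the choice of $\eta_j$, at least $k-1$ of the $k$ neighbors of $x$ are attached to sites in $I$. Thus $\xi_{nk}(x)=t_j$, and

$$H_{nk}(Z_n)\ge q_jt_j\ge2^{-j-1}(e/2)^{32k}\to\infty.$$

Theorem 3 is proved.

## § 5. Some Remarks

**1.** In Euclidean $R^d$, (21) and a comparison of volumes give $N(\lambda)\le3^d$ for all $\lambda\ge1$. The proof of Theorem 1(i) then shows that every $\lambda>1$ is admissible. The threshold appears instead in the dependence of the constants on $d$.

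Take $\delta=\frac14$. Let $K_d(\lambda)$ be the least constant such that

$$EH_{nk}(Z_n)\le K_d(\lambda)\,Eg(\lambda(\|X\|+1))+4\|Y\|_\infty e^{-k/96}\tag{29}$$

for all $k\le n/4$ and all $(X,Y)$ in $R^d\times R$ that satisfy 1° and 2°, where $Y$ is bounded, $X$ has a density, and $Q(S(0,1))\ge\frac12$.

**Theorem 4.** *Let $R^d$ be Euclidean, $d\ge2$.*

(a) *If $\lambda>\sqrt2$, then $K_d(\lambda)\le2+128/(\lambda^2-2)$.*

(b) *$d/8\le K_d(\sqrt2)\le2+64d$.*

(c) *If $1\le\lambda<\sqrt2$, then $K_d(\lambda)\ge e^{cd}$ for some $c=c(\lambda)>0$ and all large $d$.*

*Proof.* Apply (9) and (10) with $\mu=\lambda$ and $r_0=1$. They give $K_d(\lambda)\le2+64N(\lambda)$, so (a) follows from (20). If $\lambda=\sqrt2$, then by (21) and (22) the projections of the $u_i$ onto $e^\perp$ have pairwise negative inner products. There are at most $d$ such vectors in $R^{d-1}$, so $N(\sqrt2)\le d$.

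Conversely, a $\lambda$-star of size $N$ forces $K_d(\lambda)\ge N/8$. To see this, dilate the star until the last two inequalities of (4) have margin greater than 4 and $\lambda(\max_i\|x_i\|+2)<\|y\|-1$. Let $g$ increase continuously from 0 to 1 between these two numbers, and be constant on either side.

Put $w=1/(2N+16)$. Give mass $w$ to each $x_i$, mass $8w$ to $y$, and mass $\frac12$ to 0. Obtain $X$ by adding an independent vector uniform on the unit ball, and let $Y=g(\|X\|)$. Then $Eg(\lambda(\|X\|+1))=8w$.

Take $k=\lfloor4wn\rfloor$ and let $n\to\infty$. With probability tending to one, every $x_i$ is light and at least $k$ observations are attached to $y$. As in § 2(IV), $\liminf EH_{nk}(Z_n)\ge Nw$. Hence $K_d(\lambda)\ge N/8$.

It remains to apply (26) and (27) with $p=2$. For $\lambda=\sqrt2$, let the $v_i$ be the $d$ vertices of a regular simplex inscribed in the unit sphere of $R^{d-1}$, and take $\beta$ slightly greater than 1. For $\lambda<\sqrt2$, choose $\beta<1$ with $\lambda^2<4\beta^2/(1+\beta^2)$. Take a maximal family of unit vectors in $R^{d-1}$ with pairwise inner products less than $(1-\beta^2)/2$. The corresponding caps cover the sphere, and each has exponentially small measure. The family is therefore exponentially large. The proof is complete.

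**2.** The example of Theorem 1(ii) also defeats the kNN mean. There $\xi(x)=E(Y|x)$, and at the points $x'$ considered in § 2(IV) the mean of the neighbors' responses is at least $g(b_j)/2$. So (18) still gives (19). Divergence of the kind found in [7] thus occurs in every infinite-dimensional separable Banach space, with a continuous radial regression function and with $E\Phi(Y)<\infty$ for any prescribed nondecreasing $\Phi$.

**3.** The threshold is not an effect of irregular growth of $g$. Let $B=\ell_2$ and $Y=e^{\|X\|}$, with $X$ satisfying 4°. Condition 3°($\lambda$) now reads $EY^\lambda<\infty$. Under (2), a moment of order greater than $\sqrt2$ gives (3). For each $\lambda\in[1,\sqrt2)$, however, there is an $X$ with $EY^\lambda<\infty$ for which (5) holds.

Indeed, (27) with orthonormal $v_i$ and $\beta<1$ close to 1 gives an infinite $\lambda$-star with uniform margins. The dilations in § 2(IV) can therefore be fixed before the $N_j$. Choose them so that $e^{b_j-a_j}\ge2+j2^{j+4}$. Put $h_{j-1}=2^{-j-2}e^{-a_j}$, and then choose $N_j\ge4/h_{j+1}^2$. Now $Ee^{\lambda\|X\|}<\infty$, and (18) holds for $g(r)=e^r$. The proof of (19) is unchanged.

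**4.** We have not decided whether some infinite-dimensional space, other than those covered by Theorem 2, can have $\kappa(B)$ itself admissible.
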